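# The price of monotonicity in boundary FDR control

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Support Line (SL) procedure and its minimally adaptive variant control the boundary false discovery rate (bFDR), but they can make fewer rejections when $p$-values get smaller. We ask how much power is lost by forbidding this. For deterministic symmetric procedures that control the bFDR under independence, asymptotically all of it is lost. With $m$ hypotheses, a fixed fraction of them null, the rejection threshold tends to zero unless lowering $p$-values can remove order $m$ rejections. The loss sets in at a logarithmic rate, which we match with a monotone trimming of the Benjamini–Hochberg procedure at a level of order $\alpha/\log m$. If control is required only for decreasing alternative densities, monotone procedures can keep positive power, and the best one reads its number of rejections from the intercept of the support line.

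## 1 Introduction

An analyst may reasonably expect that stronger evidence will not shorten a list of discoveries. Let $p_1,\dots,p_m$ be $p$-values for null hypotheses $H_1,\dots,H_m$, of which $m_0$ are true. By a *procedure* we mean a symmetric Borel function $R:[0,1]^m\to\{0,\dots,m\}$, which rejects the hypotheses with the $R$ smallest $p$-values. Its *defect* is
$$D(R)=\max\{R(p)-R(p'):\ p'\le p\text{ coordinatewise}\},$$
and it is *monotone* if $D(R)=0$. The Bonferroni, Holm, Hochberg and Benjamini–Hochberg (BH, 1995) procedures are all monotone.

The boundary FDR (Xiang, Soloff and Fithian, 2025) is
$$\mathrm{bFDR}(R)=\mathbb P(R>0,\ H_{(R)}\text{ is true}),$$
where $H_{(k)}$ corresponds to the $k$th smallest $p$-value $p_{(k)}$, and $p_{(0)}=0$. Fix $\alpha\in(0,1)$. We call $R$ *valid* if $\mathrm{bFDR}(R)\le\alpha$ whenever the $p$-values are independent and the nulls are Uniform$(0,1)$. The non-null distributions are arbitrary and may be point masses.

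The SL procedure of Soloff, Xiang and Fithian (2024) takes $R$ to be the largest minimizer of $p_{(k)}-\alpha k/m$. It is valid, and so is its uniform improvement MASL (Mostow, Ignatiadis and Xiang, 2026). Neither is monotone. In fact, SL makes $m$ rejections at $(\alpha,\dots,\alpha)$ and only one at $(0,2\alpha/m,3\alpha/m,\dots,\alpha)$. Mostow et al. use a fixed-threshold example with two hypotheses to argue that such behavior is natural for the bFDR. Their example leaves open whether some other, monotone procedure could do about as well as SL.

In this note, we show that none can, and we determine the order of the loss. Roughly, a valid procedure with defect $D$ has to operate at level $\alpha/\log\{m/(1+D)\}$. For $D=0$ this is the order of the penalty that Benjamini and Yekutieli (2001) pay for arbitrary dependence, although here the $p$-values are independent.

## 2 Main result

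Our main result says that a procedure with small defect can pass a threshold $t$ only if the $p$-values above $t$ have a logarithmically large harmonic sum.

**Theorem 1.** *Let $c=10^{-7}$. For each $\alpha\in(0,1)$ there is a number $\rho_\alpha$ with the following property. Let $R$ be valid with defect at most $D\in\{0,1,\dots\}$, let $t\in(0,1/2]$, and suppose $\rho:=m_0t/(1+D)\ge\rho_\alpha$. If the null $p$-values are independent and uniform, then*
$$\mathbb P\Big(p_{(R)}>t\ \text{ and }\ \frac1{m_0}\sum_{i:\,p_i>t}\frac1{p_i}<c\,\frac{1-\alpha}{\alpha}\log\rho\Big)\le200\,\rho^{-1/8}.$$

The proof lowers the observed $p$-values in stages. At stage $i$, only about $m_0/i$ of them are treated as null. Sending the smallest non-nulls to zero opens a gap that contains only nulls, and validity forces the boundary past this gap. The distances gained at successive stages form a harmonic series.

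For $u\in[0,1]^n$, let $N_u(s)=\#\{l:u_l\le s\}$ be its counting function. With $\bar s=\min(s,1-s)$, put
$$A(n,\kappa)=\big\{u\in[0,1]^n:\ |N_u(s)-ns|\le\kappa(n\bar s)^{2/3}\text{ for all }s\in[0,1]\big\}.$$
By symmetry, $R$ depends only on the counting function of its argument. Increasing that function pointwise lowers $R$ by at most $D$.

*Proof.* Write $h=m_0$, and let $N=N_0+N_1$ be the counting function of $p$, split into nulls and non-nulls. By Lemma A.1, the nulls lie in $A(h,\rho^{1/12}/2)$ except with probability at most $200\rho^{-1/8}$. Fix any $p$ for which this holds and $R(p)>N(t)$. We bound its harmonic sum from below. Limits are taken as $\rho\to\infty$ with $\alpha$ fixed, uniformly in everything else, and inequalities are asserted for large $\rho$.

*Step 1: a chain of configurations.* Set
$$\delta=\frac{1-\alpha}4,\qquad L=\max\Big\{1,\Big\lfloor\frac1{2\alpha}\Big\rfloor\Big\},\qquad \kappa=\Big(\frac{66}\delta\Big)^{2/3},\qquad \varepsilon=(16\kappa)^{-3/2}=\frac{\delta}{4224}.$$
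Then $L\alpha+\delta<1$ and $L\ge1/(4\alpha)$. For integers $i$ between $i_0=\lceil\rho^{1/4}\rceil$ and $i_1=\lfloor\rho^{1/2}\rfloor$, let $n_i=\lfloor\varepsilon h/i\rfloor$ and $A_i=A(n_i,\kappa)$. A uniform sample lies in $A_i$ with probability at least $1-\delta$, and
$$n_i=o(h),\qquad n_{i+1}/n_i\to1,\qquad n_it/(1+D)\to\infty.\tag{1}$$

Define $Q_i=N_1+B_i$, where
$$B_i(s)=\min\Big\{h-n_i,\ \big\lfloor(h-n_i)s+i^{1/3}(h\bar s)^{2/3}+i\big\rfloor\Big\}.$$
By Lemma A.2, $Q_i$ is the counting function of $m-n_i$ points, and
$$N\le Q_i+N_u\le Q_{i+1}+N_{u'}\qquad\text{for all }u\in A_i,\ u'\in A_{i+1}.\tag{2}$$
For $s\ge t/2$ we have $hs\ge\rho/2$, so $B_i(s)\le(1+o(1))hs$ and $N_0(s)=(1+o(1))hs$. It follows that
$$\max\{Q_i(s),N(s)\}+hs/2\le N(2s)\qquad\text{for }t/2\le s\le1/2,\tag{3}$$
$$\max\{Q_i(3/4),N(1/2)\}\le m-h/5.\tag{4}$$

*Step 2: opening a gap.* Let $j_0=N(t)-D$. Since $D\le ht/\rho$, (3) gives $j_0\ge\max\{Q_i(t/2),N(t/2)\}$. For $j_0\le j\le m-n_i$, let $R_{i,j}(u)$ be the value of $R$ at the counting function $\max(Q_i,j)+N_u$. In this configuration, the $j$ smallest points of $Q_i$ have been moved to zero.

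We apply validity with a uniform sample $U\in[0,1]^{n_i}$ as the nulls and the other points as constant non-nulls. When $j=m-n_i$, all the non-nulls are at zero, so
$$\mathbb P\big(R_{i,m-n_i}(U)>m-n_i\big)\le\alpha.\tag{5}$$
Let $P_{i,j}=\mathbb P(U\in A_i,\ R_{i,j}(U)>j)$. Call $(i,j)$ a *state* if
$$j_0\le j\le m-5n_i/4\qquad\text{and}\qquad P_{i,j}>\alpha.$$
By (2), $R_{i_0,j_0}(u)\ge R(p)-D>j_0$ for every $u\in A_{i_0}$. Together with (1) and (4), this shows that $(i_0,j_0)$ is a state with $P_{i_0,j_0}\ge1-\delta$.

*Step 3: moving between states.* Let $(i,j)$ be a state with $i<i_1$. Let $g$ be the $(j+1)$th smallest point of $Q_i$, and put $v=\lfloor n_ig/4\rfloor$. Then $g>t/2$, so $v/(1+D)\to\infty$ by (1). For $u\in A_i$ we have $N_u(g)\ge3v$. Hence, almost surely on $\{U\in A_i\}$, the ranks $j+1,\dots,j+3v$ are all held by nulls. By validity, the set
$$E=\{u\in A_i:\ R_{i,j}(u)>j+3v\}$$
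has probability at least $P_{i,j}-\alpha>0$.

We consider two moves, each leading to a pair $(i',j+v)$. A *plain move* has $i'=i$ and $E'=E$. A *refreshing move* has $i'=i+1$ and $E'=A_{i+1}$. For both, we claim that
$$R_{i',k}(u')>j+3v-D\qquad\text{for all }u'\in E'\text{ and }j+v\le k\le m-n_{i'}.\tag{6}$$
For a plain move this follows from the definition of the defect. For a refreshing move, fix one $u\in E$. It suffices to show that
$$\max(Q_i,j)+N_u\le\max(Q_{i+1},k)+N_{u'}.$$
At $s\ge g$ we have $Q_i(s)>j$, and the inequality follows from (2). At $s<g$ we have $Q_i(s)\le j$, and by (1),
$$N_u(s)-N_{u'}(s)\le(n_i-n_{i+1})g+2\kappa(n_ig)^{2/3}\le v\le k-j.$$
This proves (6).

Now suppose $\mathbb P(E')>\alpha$. Taking $k=j+v$ in (6) gives $P_{i',j+v}\ge\mathbb P(E')$. Taking $k=m-n_{i'}$ and comparing with (5) gives
$$j+3v-D<m-n_{i'}.$$
If $g\ge3/4$, then $2v-D\ge n_i/4$, and therefore $j+v\le m-5n_{i'}/4$. If $g<3/4$, then $j<Q_i(3/4)$, and the same conclusion follows from (1) and (4). So $(i',j+v)$ is a state.

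*Step 4: summing the gains.* For each $i=i_0,\dots,i_1-1$, make $L-1$ plain moves and then one refreshing move. Every stage starts with $P_{i,j}\ge1-\delta>L\alpha$, and each plain move lowers this probability by at most $\alpha$. Thus $\mathbb P(E')>\alpha$ at every move, and every pair visited is a state.

At each move, $p_{(j+v)}\le2g$. This is trivial if $g>1/2$. Otherwise (3) gives $j+v\le Q_i(g)+hg/2\le N(2g)$. Consequently,
$$\sum_{r=j+1}^{j+v}\frac1{p_{(r)}}\ge\frac v{2g}\ge\frac{n_i}{10}.$$
Different moves use disjoint sets of ranks, so
$$\sum_{r>j_0}\frac1{p_{(r)}}\ge\frac L{10}\sum_{i=i_0}^{i_1-1}n_i=\Big(\frac1{40}+o(1)\Big)L\varepsilon h\log\rho.$$
The $D$ ranks in $(j_0,N(t)]$ have $p$-values above $t/2$ and contribute at most $2D/t\le2h/\rho$. Hence
$$\sum_{i:\,p_i>t}\frac1{p_i}\ge\frac{L\varepsilon}{50}\,h\log\rho\ge c\,\frac{1-\alpha}\alpha\,h\log\rho.\qquad\square$$

The harmonic sum never exceeds $m/t$. Fixing $t$ and letting $m\to\infty$ gives the following.

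**Corollary 2.** *Suppose the nulls are independent and uniform, and $m_0/m$ is bounded away from zero. For any sequence of valid procedures with defect $o(m)$, we have $p_{(R)}\to0$ in probability.*

In particular, their power against any fixed alternative with no atom at zero tends to zero.

## 3 A trimmed BH procedure

The following procedure shows that the logarithm in Theorem 1 is of the right order. Fix an integer $D\ge0$ and a number $b>0$, and put $d=D+1$ and $\lambda=1-1/(2d)$. Let $K$ be the number of BH rejections at level $q=\alpha/(4+b)$. Define
$$Z=2d\sum_{i=1}^m\frac{(p_i-\lambda)_+}{1-p_i},\qquad \xi=\Big(\sum_{i:\,1/4<p_i\le1/2}\lceil4dp_i\rceil\Big)\bmod d,$$
with $Z=\infty$ if some $p_i=1$. The *trimmed BH procedure* is
$$R^{\rm tr}=\Big(\Big\lceil K\Big(1-\frac Z{bm}\Big)_+\Big\rceil-\xi\Big)_+.$$
When $D=0$, the term $\xi$ vanishes. The largest $p$-values then act as a monotone source of noise, which spreads the boundary over enough ranks that it rarely lands on a null.

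**Theorem 3.** *For all $m$, $D$ and $b$, the procedure $R^{\rm tr}$ is valid and has defect at most $D$. Suppose further that the $p_i$ are independent and stochastically no larger than uniform, that $m/d\to\infty$, and that $b=\eta^{-1}\log(m/d)$ for a fixed $\eta\in(0,1)$. Then*
$$R^{\rm tr}\ge(1-\eta-o_P(1))K-D,\qquad\text{where }K\text{ is computed at level }q\sim\frac{\eta\alpha}{\log(m/d)}.$$

*Proof.* Lowering $p$-values cannot decrease $K$ or increase $Z$, and $0\le\xi\le D$. This bounds the defect.

Let $\mathcal G$ record the non-null $p$-values, the null $p$-values in $[0,1/4]$, and which of $(1/4,1/2]$, $(1/2,\lambda]$, $(\lambda,1]$ contains each remaining null. Since $q<1/4$, the count $K$ is $\mathcal G$-measurable. Given $\mathcal G$, the variables $Z$ and $\xi$ are independent.

Fix a true $H_i$. Let $M_i$ and $M_i'$ count the other nulls in $(\lambda,1]$ and $(1/4,1/2]$, respectively. The hypothesis $H_i$ can be the boundary rejection only if $p_i\le qK/m$, in which case its rank $r$ is $\mathcal G$-measurable.

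Given $\xi$, the event $\{R^{\rm tr}=r\}$ confines $Z$ to an interval of length $bm/K$. For a null $p_l$ in $(\lambda,1]$, the ratio $(p_l-\lambda)/(1-p_l)$ exceeds $x$ with probability $1/(1+x)$. By Lemma A.3, the event therefore has conditional probability at most $bm/(2dKM_i)$. Given $Z$ instead, the event determines $\xi$, which is uniform on $\{0,\dots,D\}$ when $M_i'\ge1$. Using $\min(1,x/M)\le(1+x)/(1+M)$, we obtain
$$\mathbb P(R^{\rm tr}=r\mid\mathcal G)\le1\{M_i'=0\}+\frac{1+bm/(2K)}{d(1+M_i)}.$$

We finish with the usual leave-one-out argument. Let $K_i$ be the BH count after $p_i$ is replaced by zero. Then $K=K_i$ whenever BH rejects $H_i$, and $(K_i,M_i,M_i')$ is independent of $p_i$. Integrating over $p_i\le qK_i/m$, the probability that $H_i$ is the boundary rejection is at most
$$q\Big(\frac34\Big)^{m_0-1}+q\Big(1+\frac b2\Big)\,\mathbb E\frac1{d(1+M_i)}\le q\Big(\frac34\Big)^{m_0-1}+\frac{q(2+b)}{m_0},$$
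because $M_i\sim\mathrm{Bin}(m_0-1,1/(2d))$. Since $m_0(3/4)^{m_0-1}<2$, summing over the nulls gives $\mathrm{bFDR}\le q(4+b)=\alpha$.

For the last claim, $Z$ is stochastically largest when every $p_i$ is uniform. In that case it is $2d$ times a sum of $\mathrm{Bin}(m,1/(2d))$ of the variables in Lemma A.3. Hence
$$Z\le(1+o_P(1))\,m\log(m/d),\tag{7}$$
which gives the stated bound. $\square$

## 4 Elaboration in three settings

### 4.1 The two-groups model

Suppose each hypothesis is independently true with probability $\pi_0>0$, and the $p$-values are i.i.d. with a fixed marginal cdf $F$ satisfying $F(0)=0$. The best threshold available to a monotone procedure is governed by
$$\Lambda(t)=\int_{(t,1]}\frac{dF(s)}s.$$

**Theorem 4.** *Let $m^{-1/3}\le t_m\le1/2$.*

*(a) If $\Lambda(t_m)\le\frac c2\pi_0(1-\alpha)\,\alpha^{-1}\log m$, then $\mathbb P(p_{(R)}>t_m)\to0$ for every sequence of valid monotone procedures.*

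*(b) If $\Lambda(t_m)\ge144\,\alpha^{-1}\log m$ and $F(s)\ge s$ on $[0,1]$, then $\mathbb P(p_{(R)}>t_m)\to1$ for some such sequence.*

The procedure in (b) is tuned to $F$, although it is valid for every configuration. For Beta alternatives, trimmed BH attains the optimal order without tuning, and does so for every defect $o(m)$.

**Corollary 5.** *Let $F(s)=\pi_0s+(1-\pi_0)s^\gamma$ with $\pi_0,\gamma\in(0,1)$. Let $D=o(m)$ and $\ell=\log\{m/(1+D)\}$. There are positive constants $c_1,c_2$, depending only on $\alpha,\pi_0,\gamma$, such that with probability tending to one,*
$$R/m\le c_2\,\ell^{-\gamma/(1-\gamma)}\qquad\text{and}\qquad R^{\rm tr}/m\ge c_1\,\ell^{-\gamma/(1-\gamma)}.$$
*Here $R$ is any sequence of valid procedures with defect at most $D$, and $R^{\rm tr}$ uses $\eta=1/2$.*

Both results are proved in Appendix A.2. By comparison, in this model SL rejects a fraction tending to $F(t_\alpha)>0$, where $t_\alpha$ maximizes $F(t)-t/\alpha$.

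### 4.2 Decreasing alternative densities

The proof of Theorem 1 uses alternatives with gaps. One might instead require bFDR control only over the class $\mathcal D$ of two-groups models with a non-increasing alternative density. For $\lambda\in(0,1)$, let
$$\hat\pi_0=\frac{1+\#\{i:p_i>\lambda\}}{(1-\lambda)m},\qquad R^\flat=\Big\lceil\max_{k\ge0:\,p_{(k)}\le\lambda}\Big\{k-\frac{m\hat\pi_0p_{(k)}}\alpha\Big\}\Big\rceil.$$
The adaptive SL procedure of Soloff et al. (2024) uses the maximizing $k$, the rank at which the support line touches the ordered $p$-values. The procedure $R^\flat$ uses the maximum itself, the point at which that line meets the rank axis.

**Proposition 6.** *The procedure $R^\flat$ is monotone and controls the bFDR at level $\alpha$ over $\mathcal D$. Fix a model in $\mathcal D$ with marginal cdf $F$ and density $f$, and put*
$$\pi_*=f(1-),\qquad r_*=\max_{0\le t\le1}\{F(t)-\pi_*t/\alpha\}.$$
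*With $\lambda=1-m^{-1/2}$, we have $R^\flat/m\to r_*$ in probability. Conversely, if a sequence of monotone procedures controls the bFDR at level $\alpha$ over $\mathcal D$ and $\mathbb P_F(R\ge rm)\to1$, then $r\le r_*$.*

The proof is in Appendix A.2. If $t_*$ attains the maximum, thresholding at $t_*$ rejects the fraction $F(t_*)$. Monotonicity costs exactly $\pi_*t_*/\alpha$ of this.

### 4.3 Two hypotheses

Mostow et al. (2026) observe that for $m=2$, MASL controls the bFDR but not the family-wise error rate (FWER). No monotone procedure can do this.

**Proposition 7.** *A valid monotone procedure never rejects a $p$-value above $\alpha$. For $m=2$, it therefore controls the FWER at level $\alpha$ under independence.*

*Proof.* Suppose some $p$ has $p_{(R)}=t>\alpha$. For $1\le k\le m+1$, let $x^k$ have $k-1$ zeros followed by entries equal to $t$. By monotonicity, $R(x^k)\ge k$ for $k=R(p)$. Take the largest $k$ with $R(x^k)\ge k$, so that $R(x^{k+1})\le k$.

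Replace the $k$th entry of $x^k$ by a uniform null $U$, and treat the other entries as non-null. When $0<U<t$, the resulting vector lies between $x^{k+1}$ and $x^k$. Then $R=k$ and $U$ is the boundary rejection. This gives $\mathrm{bFDR}\ge t>\alpha$, a contradiction.

The first claim bounds the FWER when $m_0=1$. When $m_0=m$, the FWER equals the bFDR. $\square$

## 5 Discussion

We have shown that a defect of order $m$, like that of SL, is necessary for non-vanishing power when the alternatives are unrestricted. The constants in our upper and lower bounds are far apart, so Theorem 1 says little at practical sample sizes. We do not know the sharp constant, or whether symmetry can be dropped.

Determinism cannot be dropped. Let $K$ be the BH count at level $\alpha$, and let $W$ be an independent uniform variable. The rule $\lceil WK\rceil$ is monotone for each $W$. Its bFDR equals the FDR of BH, by the description of FDR as the null probability of a uniformly chosen rejection (Xiang et al., 2025). Randomization also matters for knockoff statistics, where Soloff (2026) shows that no fixed offset of the support line controls the bFDR in general.

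Monotonicity has long served as a side condition in optimality theory for multiple testing (Lehmann, Romano and Shaffer, 2005). Rosset et al. (2022) found that optimal FWER and FDR rules for a few hypotheses can violate it. Ramdas showed that minimally adaptive BH is admissible among deterministic procedures whose number of rejections is monotone (see Ignatiadis, Wang and Ramdas, 2026). Mostow et al. (2026) ask for a class in which MASL has a similar property. Corollary 2 shows that any class containing procedures with non-vanishing power must allow defects of order $m$.

## References

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

Benjamini, Y. and Yekutieli, D. (2001). The control of the false discovery rate in multiple testing under dependency. *Ann. Statist.* 29, 1165–1188.

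Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley.

Ignatiadis, N., Wang, R. and Ramdas, A. (2026). Tiny but uniform improvements of adaptive BH procedures via compound e-values. arXiv:2603.21424.

Lehmann, E. L., Romano, J. P. and Shaffer, J. P. (2005). On optimality of stepdown and stepup multiple test procedures. *Ann. Statist.* 33, 1084–1108.

Mostow, S., Ignatiadis, N. and Xiang, D. (2026). A minimally adaptive Support Line procedure. arXiv:2611.37773.

Rosset, S., Heller, R., Painsky, A. and Aharoni, E. (2022). Optimal and maximin procedures for multiple testing problems. *J. R. Stat. Soc. B* 84. arXiv:1804.10256.

Shorack, G. R. and Wellner, J. A. (1986). *Empirical Processes with Applications to Statistics*. Wiley.

Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

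Soloff, J. A., Xiang, D. and Fithian, W. (2024). The edge of discovery: controlling the local false discovery rate at the margin. *Ann. Statist.* 52. arXiv:2207.07299.

Xiang, D., Soloff, J. A. and Fithian, W. (2025). A frequentist local false discovery rate. arXiv:2502.16005.

## A Appendix

### A.1 Three lemmas

The first lemma is a weighted empirical process bound of a standard type (see Shorack and Wellner, 1986).

**Lemma A.1.** *If $U$ is uniform on $[0,1]^n$ and $\kappa\ge1$, then $\mathbb P(U\notin A(n,\kappa))\le66\kappa^{-3/2}$.*

*Proof.* Put $\theta=\kappa^{-3/2}\le1$ and consider $s\le1/2$. With probability at least $1-\theta$, no point lies in $[0,\theta/n]$. On that event the required inequality holds for $ns\le\theta$.

The process $(N_U(s)-ns)/(1-s)$ is a martingale with second moment at most $2ns$. On the range $8^l\theta\le ns\le8^{l+1}\theta$, we have $\kappa(ns)^{2/3}\ge4^l$. By Doob's inequality, a violation in this range has probability at most $2\cdot8^{l+1}\theta/16^l$. These bounds sum to $32\theta$ over $l\ge0$. Reflection treats $s\ge1/2$ and doubles the total of $33\theta$. $\square$

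**Lemma A.2.** *In the notation of Theorem 1, $B_i$ is the counting function of $h-n_i$ points. For $u\in A_i$, $u'\in A_{i+1}$ and all $s\in[0,1]$,*
$$\min\big\{h,\ hs+\tfrac12i^{1/3}(h\bar s)^{2/3}\big\}\le B_i(s)+N_u(s)\le B_{i+1}(s)+N_{u'}(s).$$

*Proof.* Write $y=(h\bar s)^{2/3}$ and $G(s)=(h-n_i)s+i^{1/3}y+i$. The function $\min(G,h-n_i)$ is continuous, concave and maximal at $s=1$, so it is non-decreasing. Its integer part $B_i$ is therefore a counting function.

Define
$$S_i^-=\min\Big\{h,\ hs+\Big(i^{1/3}-\frac{i^{-2/3}}{16}\Big)y+i-1\Big\},\qquad S_i^+=\min\Big\{h,\ hs+\Big(i^{1/3}+\frac{i^{-2/3}}{16}\Big)y+i\Big\}.$$
Since $\kappa\varepsilon^{2/3}=1/16$, every $u\in A_i$ satisfies $|N_u(s)-n_is|\le i^{-2/3}y/16$. This gives $B_i+N_u\le S_i^+$ everywhere, and $B_i+N_u\ge S_i^-$ wherever $G<h-n_i$.

Suppose instead that $G(s)\ge h-n_i$, and put $z=h(1-s)/i$. As $n_i\le h/2$, we have $z/2\le z^{2/3}+1$, so $z<27$. Then $n_i(1-s)\le27\varepsilon$, and since $\varepsilon\le1/64$,
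$$n_i-N_u(s)\le27\varepsilon+9\kappa\varepsilon^{2/3}\le\frac{27}{64}+\frac9{16}<1.$$
Thus $B_i(s)+N_u(s)=h$. We conclude that $S_i^-\le B_i+N_u\le S_i^+$ everywhere.

The left side of the lemma is at most $S_i^-$. Finally, $S_i^+\le S_{i+1}^-$, because $(i+1)^{1/3}-i^{1/3}\ge(2i)^{-2/3}/3\ge i^{-2/3}/8$. $\square$

**Lemma A.3.** *Let $S$ be a sum of $M\ge1$ independent variables with $\mathbb P(X>x)=1/(1+x)$ for $x\ge0$. Then $S$ has a density $\varphi\le1/M$. For any partition of $\mathbb R$ into intervals $I$ of length $a$,*
$$\sum_I\sup_I\varphi\le\frac2M+\frac1a.$$
*Moreover, $S/(M\log M)\to1$ in probability as $M\to\infty$.*

*Proof.* Represent $X_l=E_l/W_l$ with independent standard exponentials. Condition on all the $W_l$, and on all the $E_l$ except the one paired with $W=\min_lW_l$. Then $S$ is a shifted exponential of rate $W$, with density at most $W$.

The first two intervals meeting its support each contribute at most $W$. On each later interval, the supremum is at most the average over the preceding interval, so these contribute at most $1/a$ in total. Averaging and using $\mathbb EW=1/M$ proves both bounds. The limit is the weak law of large numbers for nonnegative variables with slowly varying truncated mean (Feller, 1971, §VII.7). $\square$

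### A.2 Proofs for Section 4

*Proof of Theorem 4(a).* For $t\ge m^{-1/3}$, the sum $\sum_{p_i>t}1/p_i$ has mean $m\Lambda(t)$ and variance at most $m^{5/3}$. Hence
$$\sum_{i:\,p_i>t}1/p_i=m\Lambda(t)+o_P(m).\tag{8}$$
Apply Theorem 1 conditionally on which hypotheses are true. The claim follows because $m_0/m\to\pi_0$ and $\log\rho\ge(2/3-o_P(1))\log m$. $\square$

*Proof of Theorem 4(b).* Put $\beta=\alpha/9$, $\Delta=m^{2/3}$ and $s_l=2^lt_m$. Let $l_*$ be the first index with $s_l\ge1$, so that $l_*\le\frac12\log m$ for large $m$. For each level $1\le l\le l_*$, pack as many disjoint blocks of $w_l=\lceil ms_l/\beta\rceil$ consecutive integers as possible into
$$\big(mF(s_{l-1})+\Delta,\ mF(s_l)-\Delta\big].$$
Since $1\le\Delta\le w_l\le2ms_l/\beta$, the total number of blocks is
$$J\ge\sum_{l=1}^{l_*}\Big\{\beta\,\frac{F(s_l)-F(s_{l-1})}{2s_l}-4\Big\}\ge\frac{\beta\Lambda(t_m)}4-2\log m\ge2\log m.$$
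Any level that has a block satisfies $w_l\le m$, and hence $s_l\le\beta<1/2$.

Number the blocks $0,\dots,J-1$ from highest to lowest. Split $[jm,(j+1)m)$ into equal pieces and assign to them the integers of block $j$ in decreasing order. This defines a non-increasing function $r(z)$, which we set to zero for $z\ge Jm$. Let $Z$ be as in Section 3 with $D=0$. Let $\mathcal E$ be the event that $N(s_l)\ge mF(s_l)-\Delta$ for every level that has a block. The procedure $R=r(Z)1_{\mathcal E}$ is symmetric and monotone.

To prove validity, take any independent configuration. Condition on the non-null $p$-values and on which nulls exceed $1/2$, and let $M$ be the number of such nulls. We may assume that no non-null equals one, since otherwise $R=0$. If $M\ge1$, then $Z$ is conditionally independent of the $p$-values in $[0,1/2]$. By Lemma A.3, its density $\psi$ satisfies
$$\sum_j\sup_{[jm,(j+1)m)}\psi\le\frac1M+\frac1m\le\frac2M.$$
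On $\mathcal E$, a block of level $l$ contains at most $N_0(s_l)$ null ranks. Their pieces have total length at most $\beta N_0(s_l)/s_l$, which has conditional mean $2\beta(m_0-M)$. The conditional bFDR is thus at most
$$\frac{4\beta(m_0-M)}M\le\frac{8\beta(m_0-M)}{M+1}.$$
As $M\sim\mathrm{Bin}(m_0,1/2)$, the right side has mean at most $8\beta$. An error with $M=0$ requires one null in $[0,\beta]$ and all the others in $[0,1/2]$. This has probability at most $m_0\beta2^{1-m_0}\le\beta$. In total, $\mathrm{bFDR}\le9\beta=\alpha$.

Under $F$, with probability tending to one, we have $\sup|N-mF|\le\Delta$ by the Dvoretzky–Kiefer–Wolfowitz inequality and $Z<Jm$ by (7). On that event, $R>mF(t_m)+\Delta\ge N(t_m)$. $\square$

*Proof of Corollary 5.* Here $\Lambda(t)\le Ct^{\gamma-1}$ for a constant $C$. Take $t=(C'/\ell)^{1/(1-\gamma)}$, so that $\Lambda(t)\le C\ell/C'$ and $\log\rho=(1+o_P(1))\ell$. For a large enough constant $C'$, Theorem 1 and (8) give $R\le N(t)\le2mF(t)$ with probability tending to one. This is the upper bound.

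For the lower bound, $q$ is of order $1/\ell$, and $s=\{q(1-\pi_0)/2\}^{1/(1-\gamma)}$ satisfies $qF(s)\ge2s$. With probability tending to one, $N(s)\ge mF(s)/2\ge ms/q$, and then $K\ge N(s)$. Now apply Theorem 3, noting that $D\le me^{-\ell}$ is negligible compared with $mF(s)$. $\square$

*Proof of Proposition 6.* Lowering $p$-values cannot increase $\hat\pi_0$ or any $p_{(k)}$, and it can only enlarge the range of $k$. So $R^\flat$ is monotone.

In a model from $\mathcal D$, the function $\mathrm{lfdr}=\pi_0/f$ is non-decreasing, and
$$\mathrm{bFDR}(R)=\mathbb E\big[\mathrm{lfdr}(p_{(R)})1\{R>0\}\big].$$
Theorem 4 of Soloff et al. (2024, arXiv version) states that this is at most $\alpha$ when $R$ is the maximizing $k$ in the definition of $R^\flat$. Since $R^\flat$ is no larger than that $k$, it satisfies the same bound. The limit $R^\flat/m\to r_*$ follows from $\hat\pi_0\to\pi_*$ in probability and the Glivenko–Cantelli theorem.

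For the converse, we may assume $\pi_*>0$, since otherwise $r_*=1$. Suppose $r>r_*$. Choose $\alpha'\in(\alpha,1)$ such that
$$r':=\max_t\{F(t)-\pi_*t/\alpha'\}<r.$$
Next choose $t_1\in(0,1)$ with $r'+\pi_*t_1/\alpha'<r$, and define
$$\tilde F(t)=\min\Big\{\frac{F(t)}{F(t_1)},\ r'+\frac{\pi_*t}{\alpha'},\ 1-\pi_*(1-t)\Big\}.$$
This is a continuous concave cdf with $\tilde F(0)=0$, $\tilde F\ge F$, and slope at least $\pi_*$. It is therefore the marginal cdf of a model in $\mathcal D$ with null proportion $\pi_*$. Its slope on $(t_1,1)$ is at most $\pi_*/\alpha'$, so its lfdr there is at least $\alpha'$.

By monotonicity and the quantile coupling, $\mathbb P_{\tilde F}(R\ge rm)\to1$. Since $\tilde F(t_1)<r$, it follows that $\mathbb P_{\tilde F}(p_{(R)}>t_1)\to1$. Hence $\liminf\mathrm{bFDR}\ge\alpha'>\alpha$ under $\tilde F$, a contradiction. $\square$
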